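# Optimal Stackelberg production strategies in linear time: capacities, diminishing returns and several types of resources

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Stackelberg production game of Schlicher, Musegaas and Blok, a leader spreads resources over facilities, after which a follower attacks them. Their linear time algorithm assumes linear production, unlimited capacities, one type of resource per player and presorted facilities. We remove all four assumptions at once. For any fixed number of resource types, we find an exactly optimal strategy in deterministic linear time, with capacities, arbitrary concave piecewise linear production and protection of facilities. We also let the difficulty of destroying a facility depend on its production. That game is solvable in polynomial time, though not by radicals, and is NP-hard when the number of weapon types is unbounded. Under economies of scale, no approximation factor is achievable in polynomial time unless P = NP.

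## 1 Introduction

A producer who expects an attack faces a trade-off. Concentrating production in the best facilities is efficient, but it offers the attacker a few valuable targets. Schlicher, Musegaas and Blok (2020) model this as a Stackelberg game. Their main theorem is a linear time algorithm for the leader, given facilities sorted by production rate. It returns a *seried-balanced* strategy, which uses only the most productive facilities and makes them equally attractive to attack. They leave three extensions open: production capacities, destruction quantities that depend on production, and non-linear production.

We study a game in which each facility has its own list of operating modes. The modes describe a capacity and a concave production function of $k$ types of resources. The follower has $r$ types of destructive resources, and the leader can protect facilities against each type.

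Our main result, Theorem 2, is that for fixed $k$ and $r$ this game can still be solved in time linear in the size of the input. This answers the question on capacities and the question on diseconomies of scale for piecewise linear functions. Theorem 3 treats production-dependent destruction quantities, and Theorem 4 treats economies of scale.

Balancedness cannot be the basis of these results, since it already fails for three capacitated facilities. We instead put prices on the resources, let each facility respond to the prices, and obtain an optimal strategy as an average of at most $k+2r+1$ responses. The main work is to find these responses in the time it takes, up to a constant factor, to compute a single one.

Two streams of literature are relevant. The first solves particular games. Musegaas, Schlicher and Blok (2022) give linear time algorithms for the original game and for a variant with protection resources; we take the idea of protection from them. Emadi and Bhattacharya (2020) solve in linear time a security game that amounts to a production game with unit capacities, unit destruction quantities, integer budgets and sorted facilities. Hellerstein and Lidbetter (2023) obtain strongly polynomial time when one player chooses from the base of a polymatroid and the other from a simplex. None of these results covers the game below.

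The second stream concerns search in fixed dimension (Megiddo, 1984; Megiddo and Tamir, 1993; Norton, Plotkin and Tardos, 1992; Cslovjecsek et al., 2021). In particular, Zemel (1984) solves in linear time the multiple-choice knapsack program that the leader faces when there is no follower. The follower turns the search for a minimum into a search for a saddle point. We use Megiddo's search lemma and a recursion on dimension in the style of Norton et al. We also use the accuracy certificates of Nemirovski, Onn and Rothblum (2010), which Cox (2020) applied to linear programs with both linking variables and linking constraints. Removing logarithmic factors by making successive tests cheaper is an idea of Frederickson (1991), developed by Fernández-Baca and Slutzki (1997) and, with several parameters and randomization, by Fernández-Baca (2000). Our technical contribution is a deterministic search that produces an exact certificate in linear time, however many modes a facility has.

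Section 2 defines the game. Sections 3 and 4 treat the follower and the leader. Section 5 considers two harder games, and Section 6 concludes. The proofs are in the appendix.

## 2 The Stackelberg production game with several resources

Let $N=\{1,\dots,n\}$ be the facilities and $W=\{1,\dots,r\}$ the types of destructive resources. The leader owns production resources $R_l\in\mathbb R^k_{>0}$ and protection resources $R_p\in\mathbb R^r_{\ge0}$. The follower owns destructive resources $R_f\in\mathbb R^r_{>0}$.

Facility $i$ has *modes* $j=0,\dots,m_i$, with $m_i\ge1$. Mode $j$ consumes $c_{ij}\in\mathbb R^k_{\ge0}$ and produces $p_{ij}$. Mode $0$ is idle, so $c_{i0}=0$, and each facility lists its own modes by output:
$$0=p_{i0}\le p_{i1}\le\dots\le p_{im_i}.$$
No order among facilities is assumed. We write $m=\sum_i m_i$.

A *strategy for the leader* gives the fraction of time $x_{ij}$ that facility $i$ spends in mode $j$, and its protection $z_{iw}$ against type $w$. The feasible strategies are
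$$\mathscr X=\Big\{(x,z)\ge0 \;\Big|\; \sum_jx_{ij}=1\ (i\in N),\ \ \sum_{i,j}c_{ij}x_{ij}\le R_l,\ \ \sum_iz_{iw}\le R_{p,w}\ (w\in W)\Big\}.$$
The *facility production* and the *destruction quantities* are
$$q_i=\sum_jp_{ij}x_{ij},\qquad A_{iw}=a_{iw}+e_{iw}z_{iw},$$
where $a_{iw},e_{iw}>0$ are given.

A *strategy for the follower* is a matrix $y\ge0$ with $\sum_iy_{iw}\le R_{f,w}$ for all $w$ and $\sum_wy_{iw}/A_{iw}\le1$ for all $i$. The worst case production and the value of the game are
$$\mathscr P(x,z)=\min_y\sum_iq_i\Big(1-\sum_w\frac{y_{iw}}{A_{iw}}\Big),\qquad V=\max_{(x,z)\in\mathscr X}\mathscr P(x,z).$$

The original game has $k=r=1$, $R_p=0$ and one non-idle mode per facility, with $c_{i1}=R_l$. A smaller $c_{i1}$ is a capacity. A non-decreasing concave piecewise linear production function that vanishes at zero is obtained by taking the vertices of its graph as modes.

In Section 4, $k$ and $r$ are fixed, and each arithmetic operation or comparison takes unit time. The following instance is our running example.

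**Example 1.** Let $k=r=1$, $R_l=4$, $R_f=1$, $R_p=0$ and $e_{i1}=1$, with one non-idle mode per facility.

| Facility $i$ | 1 | 2 | 3 |
|---|---|---|---|
| $c_{i1}$ | 1 | 2 | 4 |
| $p_{i1}$ | 4 | 4 | 4 |
| $a_{i1}$ | 8 | 4 | 4 |

Both $q=(4,2,2)$ and $q=(4,4,1)$ use all of the leader's resources. △

## 3 Optimal strategy for the follower

With one type of destructive resource, the follower attacks in order of the *destruction ratios* $q_i/A_{iw}$. With several types, a threshold $t_w$ for each type replaces this order. Define
$$F(x,z,t)=\sum_i\min\Big\{q_i,\ \min_wt_wA_{iw}\Big\}-R_f\cdot t.$$
The next result is standard linear programming duality; compare Ogryczak and Tamir (2003).

**Theorem 1.** *Let $(x,z)\in\mathscr X$. Then $\mathscr P(x,z)=\max_{t\ge0}F(x,z,t)$. For a maximizer $t$, a feasible $y$ is optimal if and only if*

1. *$y_{iw}>0$ implies $t_wA_{iw}=\min\{q_i,\min_{w'}t_{w'}A_{iw'}\}$;*
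2. *every facility with $q_i>\min_wt_wA_{iw}$ is fully destroyed;*
3. *every type with $t_w>0$ is used up.*

**Example 2.** For $q=(4,2,2)$, all destruction ratios equal $\frac12$. The best threshold is $t=\frac12$, and $\mathscr P=7\frac12$. For $q=(4,4,1)$, the ratios are $(\frac12,1,\frac14)$. Now $t=1$, the follower attacks facility 2, and $\mathscr P=8$. △

## 4 Optimal strategy for the leader

The algorithm rests on three reductions.

- It suffices to consider capped strategies, which are described by a linear program (Section 4.1).
- This program is solved by a suitable average of responses to prices (Section 4.2).
- A response is determined by sign tests, most of which depend on few other tests (Section 4.3).

Section 4.4 combines them.

### 4.1 Reducing to the class of capped strategies

**Definition 1.** A strategy is *capped at* $t\in\mathbb R^r_{\ge0}$ if $q_i/A_{iw}\le t_w$ for all $i$ and $w$.

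By Theorem 1, production above the cap is worthless. The substitution $s_{iw}=t_wz_{iw}$ makes the cap linear. Call $\xi=(x,s,t)\ge0$ a *plan* if
$$\sum_jx_{ij}=1,\qquad q_i\le a_{iw}t_w+e_{iw}s_{iw}\qquad(i\in N,\ w\in W).$$
Consider the linear program of maximizing $\operatorname{val}(\xi)=\sum_iq_i-R_f\cdot t$ over all plans with
$$g_\lambda(\xi):=R_l-\sum_{i,j}c_{ij}x_{ij}\ge0,\qquad g_\nu(\xi):=\Big(R_{p,w}t_w-\sum_is_{iw}\Big)_{w\in W}\ge0.\tag{1}$$

**Lemma 1.** *Program (1) has value $V$. An optimal plan gives an optimal strategy, capped at $t$, by setting $z_{iw}=s_{iw}/t_w$ if $t_w>0$ and $z_{iw}=0$ otherwise.*

**Example 3.** Against $y=(0,1,0)$, the leader keeps $q_1+\frac34q_2+q_3$. This is at most $8$, with equality only at $q=(4,4,1)$. By Example 2, this strategy is the unique optimum. It has three different positive destruction ratios, so it is neither balanced nor semi-balanced in the sense of Schlicher et al. (2020). △

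### 4.2 Reducing to averages of responses

Call $\eta=(\theta,u,\lambda,\nu)\ge0$ a *dual plan* if, with $\Theta_i=\sum_w\theta_{iw}$,
$$u_i\ge(1-\Theta_i)p_{ij}-\lambda\cdot c_{ij},\qquad e_{iw}\theta_{iw}\le\nu_w\qquad\text{for all }i,j,w.$$
The condition $u_i\ge0$ is just the inequality for $j=0$. The dual of (1) minimizes $\operatorname{val}(\eta)=\sum_iu_i+R_l\cdot\lambda$ over all dual plans with
$$g_t(\eta):=\Big(R_{f,w}-R_{p,w}\nu_w-\sum_ia_{iw}\theta_{iw}\Big)_{w\in W}\ge0.\tag{2}$$

Let $d=k+2r$. A plan and a dual plan together have a *price vector* $\pi=(t,\lambda,\nu)\in\mathbb R^d$ and a *slack vector* $g=(g_t,g_\lambda,g_\nu)\in\mathbb R^d$. Expanding the definitions gives
$$\operatorname{val}(\eta)-\operatorname{val}(\xi)=g\cdot\pi+\sum_i\Delta_i,\tag{3}$$
where
$$\begin{aligned}\Delta_i={}&\sum_jx_{ij}\big(u_i-(1-\Theta_i)p_{ij}+\lambda\cdot c_{ij}\big)\\&+\sum_w\theta_{iw}(a_{iw}t_w+e_{iw}s_{iw}-q_i)+\sum_ws_{iw}(\nu_w-e_{iw}\theta_{iw})\ \ge\ 0.\end{aligned}$$

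**Definition 2.** A *response at* $\pi$ is a plan and a dual plan with price vector $\pi$ and $\Delta_i=0$ for all $i$.

A response may violate (1) and (2), but a suitable average of responses does not. Let $\bar q=\sum_ip_{im_i}$, let $R_{\min}$ be the smallest entry of $R_l$ and $R_f$, and put
$$M=1+\max\Big\{\bar q/R_{\min},\ \max_{i,w}e_{iw}\Big\},\qquad B=[0,M]^d.$$
The following is an exact form, for our game, of the certificate principle of Nemirovski et al. (2010) and Cox (2020).

**Lemma 2.** *Take finitely many responses $(\xi^b,\eta^b)$, with price vectors $\pi^b$ and slack vectors $g^b$. Suppose that weights $\alpha_b\ge0$ with sum one satisfy*
$$\sum_b\alpha_b\,g^b\cdot(\pi-\pi^b)\ge0\qquad\text{for all }\pi\in B.\tag{4}$$
*Then $\sum_b\alpha_b\xi^b$ is feasible and optimal for (1).*

**Example 4.** At $\pi=(1,1,1)$ there are responses with $q_1=q_2=4$, $s=0$, $\Theta_1=\Theta_3=0$, and $(\Theta_2,q_3)$ equal to $(0,0)$, $(\frac12,0)$ or $(\frac12,4)$. Their slack vectors are $(1,1,0)$, $(-1,1,0)$ and $(-1,-3,0)$. With weights $\frac12,\frac14,\frac14$ these cancel, so (4) holds. The average is the optimal production $(4,4,1)$. △

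### 4.3 Reducing a response to sign tests

**Definition 3.** A *test scheme* is a fixed rooted forest whose nodes are called *steps*. The *level* $\operatorname{lev}(v)$ is $1$ for a leaf, and otherwise one more than the highest level of a child of $v$.

An unfinished step is *ready* when all its children are finished. A ready step supplies an affine function on $\mathbb R^d$, its *test*, which is determined by the outcomes of its descendants. The step is *finished* by recording an outcome in $\{-,0,+\}$. Supplying the test and recording the outcome take $O(\operatorname{lev}(v))$ time.

In the *run at* $\pi\in B$, each outcome is the sign of the test at $\pi$. The *cell* of $\pi$ consists of all points of $B$ whose runs have the same outcomes.

**Lemma 3.** *In $O(m)$ time one can build a test scheme, with one tree per facility, that has the following properties.*

1. *All levels are $O(\log^3(2m))$, and $\sum_v\operatorname{lev}(v)^\gamma=O(m)$ for every fixed $\gamma\ge0$.*
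2. *In the run at any $\pi'\in B$, finishing the root of tree $i$ yields affine formulas in $\pi$ for $O(1)$ entries of $(x_i,s_i,\theta_i,u_i)$, the other entries being zero. Together, these formulas give a response at every $\pi$ in the closure of the cell of $\pi'$.*

In particular, once all steps are finished, the slack vector is given by an affine map $G(\pi)$.

### 4.4 A linear time algorithm for the leader

A *cut* consists of a point $\pi'\in B$ and a point $\bar\pi$ in the closure of its cell. With $G$ taken from the run at $\pi'$, the cut *keeps* the points $\pi$ with
$$G(\bar\pi)\cdot(\pi-\bar\pi)<0.$$
Let $Q$ be the convex set of points of $B$ kept by all cuts made so far. The algorithm adds cuts until $Q$ is empty, at which point weights satisfying (4) exist. It uses the following result.

**Search lemma** (Megiddo, 1984). *Fix a dimension. Suppose we have a list of $L$ hyperplanes, and an oracle that reports the position of an unknown point relative to any hyperplane. Then a deterministic procedure finds the position of the point relative to at least half of the list, using $O(1)$ oracle calls and $O(L)$ further time.*

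Megiddo obtains a fixed positive fraction, and a bounded number of repetitions gives one half.

The procedure Clear$(E)$ below takes an affine subspace $E$ and adds cuts until $Q\cap E=\emptyset$. It checks this condition on entry and after each recursive call, and goes straight to line 4 if it holds.

> **Procedure Clear$(E)$**
>
> 1. If $E$ is a point, finish all remaining steps by evaluating their tests there.
> 2. Otherwise, perform *phases* $H=1,2,\dots$ until all steps are finished. In phase $H$, for $D=1,\dots,H$ in turn, perform the following *round* $H$ times.
>    - Collect the tests of the ready steps of level $D$. Finish the steps whose tests are constant on $E$.
>    - Apply the search lemma within $E$ to the zero sets of the other tests. To answer an oracle call for a hyperplane $E'$ of $E$, call Clear$(E')$ and report the side of $E'$ that contains $Q\cap E$.
>    - Finish the steps whose signs were found.
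> 3. Choose $\pi'\in Q\cap E$. Find $\bar\pi$ in the closure of $Q\cap E$ with $G(\bar\pi)\cdot(\pi-\bar\pi)\ge0$ for all $\pi\in Q\cap E$. Add the cut $(\pi',\bar\pi)$.
> 4. Restore the test scheme to its state on entry. Keep all cuts.

> **Algorithm 1**
>
> 1. Build the scheme of Lemma 3 and call Clear$(\mathbb R^d)$.
> 2. Select at most $d+1$ cuts, and weights with which their responses satisfy (4).
> 3. Compute these responses, average their plans, and return the strategy of Lemma 1.

**Theorem 2.** *For fixed $k$ and $r$, Algorithm 1 finds an optimal strategy for the leader deterministically in $O(m)$ time.*

The theorem needs no non-degeneracy assumption, and the bound does not depend on the numerical values of the data. The hidden constant grows rapidly with $k$ and $r$. For the original game, with or without capacities, we obtain $O(n)$ time on unsorted input.

## 5 Optimal strategy for the leader in two harder games

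We first let the way a facility operates affect how hard it is to destroy. In the *dependent game*, every mode has its own destruction quantities $a_{ijw}>0$, and
$$A_{iw}=\sum_ja_{ijw}x_{ij}+e_{iw}z_{iw}.$$
Theorem 1 remains valid, because $A_{iw}$ is a constant for the follower.

For $k=1$, this covers all positive concave piecewise linear destruction quantities: place a mode at every breakpoint of the production function or of a destruction quantity. Mixing non-adjacent modes does not help, since by Theorem 1 the payoff is non-decreasing in each $q_i$ and $A_{iw}$.

In this section the data are rational, and time is measured in bit operations.

**Theorem 3.** *In the dependent game:*

1. *For fixed $k$ and $r$, an optimal strategy with real algebraic entries can be computed exactly in polynomial time.*
2. *There is an instance with $k=r=1$, $R_p=0$ and $n=m=5$ whose unique optimal strategy cannot be expressed by radicals.*
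3. *If $r$ is part of the input, deciding whether $V$ exceeds a given rational number is NP-hard, even for $k=1$ and $R_p=0$.*

By part 2, no exact algorithm that uses only arithmetic, comparisons and radicals can extend Theorem 2 to this game. The hardness in part 3 is caused by the dependency: without it, Lemma 1 gives a linear program for all $k$ and $r$.

Economies of scale make the game hard even with one resource per player.

**Theorem 4.** *In the original game, let an investment $x_i$ yield the convex production $\max\{0,x_i-h_i\}$, for given $h_i>0$. Deciding whether $V>0$ is NP-hard. Hence, unless P = NP, no polynomial time algorithm secures any positive fraction of $V$.*

The two hardness proofs follow the usual pattern for convex maximization under a knapsack constraint (Sahni, 1974). The use of Galois theory follows Bajaj (1988).

## 6 Conclusions

The Stackelberg production game remains solvable in linear time with capacities, concave piecewise linear production, protection and any fixed number of resource types. Production-dependent destruction quantities keep it polynomial for a fixed number of types, and economies of scale make it inapproximable.

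Three questions remain. Firstly, we use the order of the modes within a facility. Sorting them costs $O(\sum_im_i\log(2m_i))$, and we do not know whether this can always be avoided. Secondly, the exponent of the running time in Theorem 3 grows with $k$ and $r$, and a uniform exponent would be of interest. Finally, our budgets are national. Adding regional budgets for both players would make the number of prices unbounded.

## Appendix

### Proof of Theorem 1

Write $\theta_{iw}=y_{iw}/A_{iw}$, and give the follower's budget constraints multipliers $t\ge0$. The Lagrangian of his linear program is
$$\sum_i\Big[\Big(1-\sum_w\theta_{iw}\Big)q_i+\sum_w\theta_{iw}\,t_wA_{iw}\Big]-R_f\cdot t.$$
The $i$th bracket ranges over the convex combinations of $q_i,t_1A_{i1},\dots,t_rA_{ir}$. The minimum of the Lagrangian is therefore $F(x,z,t)$, attained exactly under conditions 1 and 2. The program is feasible and bounded, so strong duality gives the formula for $\mathscr P$. For an optimal $t$, a feasible $y$ is optimal exactly when it minimizes the Lagrangian and satisfies complementary slackness, which is condition 3. ∎

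### Proof of Lemma 1

Program (1) is feasible and bounded, so it has an optimum.

Let $\xi$ be feasible, and define $z$ as in the lemma. If $t_w=0$, then (1) forces $s_{iw}=0$ for all $i$. Hence $s_{iw}=t_wz_{iw}$ in all cases, and $(x,z)$ is feasible and capped at $t$. By Theorem 1,
$$\mathscr P(x,z)\ge F(x,z,t)=\operatorname{val}(\xi).$$

Conversely, let $(x,z)\in\mathscr X$ and let $t$ maximize $F(x,z,\cdot)$. At each facility, shift time proportionally to the idle mode until production equals $\min\{q_i,\min_wt_wA_{iw}\}$. This does not increase the use of any resource. With $s_{iw}=t_wz_{iw}$, we obtain a feasible plan of value $F(x,z,t)=\mathscr P(x,z)$. ∎

### Proof of Lemma 2

**Step 1: Bounding optimal prices.** Let $\xi^*$ and $\eta^*$ be optimal for (1) and (2). Since $0\le V\le\bar q$ and $u^*\ge0$, we have $R_f\cdot t^*\le\bar q$ and $R_l\cdot\lambda^*\le\bar q$.

If $\Theta_i^*>1$, divide $\theta_i^*$ by $\Theta_i^*$. This preserves dual feasibility, because $u_i^*\ge0$. Next, lower $\nu_w^*$ to $\max_ie_{iw}\theta^*_{iw}$, which also preserves it. Neither change affects the objective. We may thus assume that $\pi^*=(t^*,\lambda^*,\nu^*)\in[0,M)^d$.

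**Step 2: Using the weights.** Let $\bar\xi$, $\bar\eta$ and $\bar g$ be the weighted averages. Then $\bar\xi$ is a plan, $\bar\eta$ is a dual plan, and $\bar g$ is their slack vector. Put $\Gamma=\operatorname{val}(\bar\eta)-\operatorname{val}(\bar\xi)$. By (3) and (4),
$$\Gamma=\sum_b\alpha_b\,g^b\cdot\pi^b\le\bar g\cdot\pi\qquad\text{for all }\pi\in B.\tag{5}$$
Apply (3) to $(\xi^*,\bar\eta)$ and to $(\bar\xi,\eta^*)$. As $\xi^*$ and $\eta^*$ are feasible, we get
$$\operatorname{val}(\bar\eta)-V\ge\bar g_t\cdot t^*,\qquad V-\operatorname{val}(\bar\xi)\ge\bar g_\lambda\cdot\lambda^*+\bar g_\nu\cdot\nu^*.$$
Adding gives $\Gamma\ge\bar g\cdot\pi^*$. By (5), $\pi^*$ therefore minimizes $\bar g\cdot\pi$ on $B$. Every coordinate of $\pi^*$ can be increased within $B$, so $\bar g\ge0$. Thus $\bar\xi$ and $\bar\eta$ are feasible. Taking $\pi=0$ in (5) gives $\Gamma\le0$, so both are optimal. ∎

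### Proof of Lemma 3

Fix a facility and omit its index from the variables. Let $p_{\max}$ be its largest output. Let $C$ be the convex function on $[0,p_{\max}]$ whose graph is the lower hull of the points $(p_j,\lambda\cdot c_j)$. The *vertices* of a lower hull are its endpoints and kinks. The abscissae $p_j$ are constants, so comparing two ordinates or two slopes is a sign test of a linear function of $\lambda$.

**Step 1: Finding the vertices of $C$.** We merge hulls in a tree, as in Overmars and van Leeuwen (1981). Repeat the last mode until the number of modes is a power of two, and place the modes in order at the leaves of a complete binary tree. The *chain* of a node is the list of vertices of the lower hull of its leaves.

Consider a node of height $h\ge1$ whose children have chains $(L_a)$ and $(K_b)$. If the last point of $L$ and the first point of $K$ have the same abscissa, discard the higher one, or either one in case of a tie. This does not change the joint lower hull. If a chain becomes empty, the other is the answer. Otherwise, the abscissae now increase strictly along $L$ followed by $K$.

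Fix $a$. The slope of $L_aK_{b+1}$ is a strict convex combination of the slopes of $L_aK_b$ and $K_bK_{b+1}$. So once
$$\operatorname{slope}(L_aK_b)<\operatorname{slope}(K_bK_{b+1})$$
holds, it holds for all later $b$. The first such $b$, or the last point of $K$ if there is none, minimizes $\operatorname{slope}(L_aK_b)$. Binary search therefore finds this minimum $\sigma_a$ with $O(h)$ tests.

The point $L_1$ is a vertex of the joint hull. For $a\ge2$, the point $L_a$ is a vertex exactly when $\operatorname{slope}(L_{a-1}L_a)<\sigma_a$. This says that all of $K$ lies strictly above the line $L_{a-1}L_a$. By convexity of $L$, the same then holds for all smaller $a\ge2$. So the surviving points form an initial part of $L$, which a second binary search finds. Symmetrically, we find the surviving final part of $K$.

The merge uses $O(h^2)$ tests. We store only the lengths of the two parts. A vertex of given rank can then be retrieved in $O(h)$ time by descending the tree.

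**Step 2: Choosing the production.** Let $q$ be the smallest maximizer on $[0,p_{\max}]$ of the concave function
$$\psi(q)=q-C(q)-\sum_w\frac{\nu_w}{e_w}\max\{0,q-a_wt_w\}.$$
Use the conventions $C'_-(0)=-\infty$ and $C'_+(p_{\max})=+\infty$. Binary search finds the first vertex of $C$ at which $\psi'_+\le0$. The candidates for $q$ are the abscissa of this vertex and the numbers $a_wt_w$ strictly inside the preceding edge, if there is one. The smallest candidate with $\psi'_+\le0$ is $q$. All this takes $O(\log(2m_i))$ affine sign tests in $\pi$.

Let $x$ use the vertex at $q$, or mix the two ends of the edge that contains $q$, so that production is $q$. Put $s_w=\max\{0,q-a_wt_w\}/e_w$.

**Step 3: Choosing the dual variables.** Let
$$\Theta^-=\sum_{w:\,a_wt_w<q}\frac{\nu_w}{e_w},\qquad\Theta^+=\sum_{w:\,a_wt_w\le q}\frac{\nu_w}{e_w}.$$
Optimality of $q$ gives $1-C'_+(q)\le\Theta^+$ and $\Theta^-\le1-C'_-(q)$. Hence $\Theta=\max\{\Theta^-,1-C'_+(q)\}$ satisfies
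$$\Theta^-\le\Theta\le\Theta^+,\qquad C'_-(q)\le1-\Theta\le C'_+(q).$$
Set $\theta_w=\nu_w/e_w$ if $a_wt_w<q$, and $\theta_w=0$ if $a_wt_w>q$. Raise the remaining $\theta_w$ from zero in order of index, each to at most $\nu_w/e_w$, until $\sum_w\theta_w=\Theta$. This takes $O(1)$ tests.

Since $1-\Theta$ is a subgradient of $C$ at $q$, every mode used by $x$ maximizes $(1-\Theta)p_j-\lambda\cdot c_j$. Let $u$ be this expression for one such mode. The facility's constraints for a plan and a dual plan now hold, and all three sums in $\Delta_i$ vanish.

Once the outcomes are fixed, $q$ is either a constant or a fixed $a_wt_w$, and the edge used is fixed. So $x$, $s$, $\theta$ and $u$ are affine in $\pi$. The conditions for a response are equations and weak inequalities between continuous functions. They therefore extend from a cell to its closure, which proves part 2.

**Step 4: Counting the steps.** Pad each merge with zero tests, so that a node of height $h$ becomes a path of exactly $\kappa h^2$ steps, for a constant $\kappa$. For $h\ge2$, the children of its first step are the last steps of the two merges below it. Steps 2 and 3 of this proof form a further padded path, of length $O(\log(2m_i))$, above the top merge.

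A step of a merge at height $h$ has level at least $h$ and at most $O(h^3)$. The same holds on the last path, with $h$ the height of the tree. Each step needs $O(1)$ retrievals and $O(1)$ other operations, so it takes $O(\operatorname{lev}(v))$ time. There are $O(m_i2^{-h})$ nodes of height $h$. The facility thus contributes
$$O\Big(m_i\sum_{h\ge1}2^{-h}h^{2+3\gamma}\Big)=O(m_i)$$
to $\sum_v\operatorname{lev}(v)^\gamma$. This proves part 1. ∎

### Proof of Theorem 2

**Step 1: Clear is correct.** We argue by induction on $\dim E$; termination is shown in Step 2. The invariant is that *every recorded outcome agrees with the run at every point of $Q\cap E$*. It holds initially, when no step is finished. It is inherited by recursive calls, because $E'\subset E$, and it is preserved when $Q$ shrinks. Line 1 and the treatment of constant tests also preserve it.

After Clear$(E')$, the convex set $Q\cap E$ misses the hyperplane $E'$. It is thus either empty, and we are done, or strictly on one side of $E'$. At the end of a round, all oracle answers are true for every point still in $Q\cap E$. The signs found by the search lemma are therefore true for all these points, and the invariant is maintained.

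At line 3, $Q\cap E$ is non-empty and lies in the cell of $\pi'$. Its closure $K$ is a polytope. For a continuous map $G$ on a non-empty compact convex set $K$, there is a $\bar\pi\in K$ with $G(\bar\pi)\cdot(\pi-\bar\pi)\ge0$ for all $\pi\in K$ (Hartman and Stampacchia, 1966). So the required cut exists, and it keeps no point of $Q\cap E$.

**Step 2: Few low steps survive a phase.** Consider a call with $\dim E\ge1$ that starts with $U$ unfinished steps. We claim that after phase $H$,
$$\#\{\text{unfinished steps of level at most }H\}\le H^22^{-H}U.\tag{6}$$
Finishing a step can only make a step of higher level ready. Each round at level $D$ thus at least halves the number of ready steps of that level, and no later round of the phase adds any. At the end of the phase, at most $H2^{-H}U$ steps of level at most $H$ are ready.

Every unfinished step is ready or is an ancestor of a ready step. A step has at most $H$ ancestors of level at most $H$, counting itself. This proves (6).

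By Lemma 3, $U=O(m)$ and all levels are $O(\log^3(2m))$. So (6) shows that a call has $O(\log^3(2m))$ phases, and hence $O(\log^9(2m))$ rounds. The recursion has depth at most $d$. The total number of calls, rounds and cuts is therefore $O(\log^{9d}(2m))$.

**Step 3: The geometric work is small.** Testing whether $Q\cap E$ is empty, and finding a point in it, is a linear program in at most $d+1$ variables: maximize a common slack in the strict inequalities. Such a point also shows on which side of $E'$ the set lies.

A point $\bar\pi\in K$ meets the condition of line 3 exactly when $-G(\bar\pi)$ is a non-negative combination of outer normals of constraints of $K$ that are tight at $\bar\pi$. Here an equation counts as two inequalities. By Carathéodory's theorem, at most $d$ normals are needed. Since $G$ is affine, each choice of normals gives a linear feasibility problem in at most $2d$ variables.

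By enumeration, all these tasks take time polynomial in the number of cuts. We call this work *overhead*, together with any other work of order $\log^{O(1)}(2m)$ per call or round. By Step 2, the total overhead is $\log^{O(1)}(2m)=O(m)$.

**Step 4: The other work is linear.** We keep a list of ready steps for each level, and update the coefficients of $G$ in $O(1)$ time whenever a root is finished. We also log all changes, so that line 4 costs no more than making them. For the current state of the scheme, put
$$\Psi_j=\sum_{v\text{ unfinished}}\operatorname{lev}(v)^{3j+1}.$$
We claim that, apart from overhead, a call with $\dim E=j$ costs $O(\Psi_j)$, with $\Psi_j$ evaluated on entry. For $j=0$, this follows from Definition 3.

Let $j\ge1$, and let $S$ be the set of the $U$ steps that are unfinished on entry. By the search lemma and induction, a round costs $O(\Psi_{j-1})$, evaluated at the start of that round. By (6) for the preceding phase, throughout phase $H$ we have
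$$\Psi_{j-1}\le\sum_{v\in S:\ \operatorname{lev}(v)\ge H}\operatorname{lev}(v)^{3j-2}+H^{3j}\,2^{1-H}U.$$
For $H=1$ this is trivial. Phase $H$ has $H^2$ rounds. Up to a constant factor, the cost of the call is therefore at most
$$\sum_{v\in S}\operatorname{lev}(v)^{3j-2}\sum_{H\le\operatorname{lev}(v)}H^2+U\sum_{H\ge1}H^{3j+2}\,2^{1-H}=O\Big(\sum_{v\in S}\operatorname{lev}(v)^{3j+1}\Big).$$
This proves the claim. By Lemma 3, Clear$(\mathbb R^d)$ takes $O(m)$ time.

**Step 5: The output is optimal.** At the end, $Q=\emptyset$. By Helly's theorem, there are at most $d+1$ cuts that together keep no point of $B$. Write $\pi^b$ for their points $\bar\pi$, and $g^b$ for the corresponding slack vectors. Then
$$\min_{\pi\in B}\max_b\ g^b\cdot(\pi-\pi^b)\ge0,$$
and the minimax theorem gives weights that satisfy (4).

Condition (4) is linear in the weights and need only be checked at the $2^d$ corners of $B$. Trying all sets of at most $d+1$ cuts thus takes $\log^{O(1)}(2m)$ time. For each selected cut, we run the scheme at its point $\pi'$ and evaluate the formulas at its point $\bar\pi$. By Lemma 3, this gives the required response in $O(m)$ time. Lemmas 2 and 1 show that the returned strategy is optimal. ∎

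### Proof of Theorem 3

**Part 1.** We use the following consequences of cylindrical algebraic decomposition (Basu, Pollack and Roy, 2006). In a fixed number of variables, one can list the sign vectors realized by a family of integer polynomials. One can also find an exact algebraic point, if there is one, in a set defined by a first-order formula in them. Both take time polynomial in the input length and the degrees.

If some $t_w>M$, then $F(x,z,t)<0=F(x,z,0)$. So $V$ is the maximum of the continuous function $F$ on $\mathscr X\times[0,M]^r$. Let it be attained with $t=t^*$.

For $t\ge0$, let $Z_i(t)$ be the non-empty polytope of all $(x_i,z_i,v_i)\ge0$ with
$$\sum_jx_{ij}=1,\qquad v_i\le q_i,\qquad v_i\le t_wA_{iw},\qquad z_{iw}\le R_{p,w}\qquad(w\in W).$$
Maximizing $F(\cdot,\cdot,t)$ is the linear program of maximizing $\sum_iv_i-R_f\cdot t$ over $\prod_iZ_i(t)$, subject to the leader's $k+r$ budget constraints. With multipliers $\mu\ge0$ for these constraints, the Lagrangian separates into one program per facility.

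After adding slack variables, the program of a facility has $2r+2$ independent equations, and hence polynomially many bases. By Cramer's rule, the signs of polynomials of bounded degree in $(t,\mu)$ determine which bases are non-singular, primal feasible and dual feasible. List all realized sign vectors $\sigma$ of these polynomials. For each $\sigma$ that admits such a basis at every facility, choose one per facility.

The chosen basic solutions form a point $\zeta^\sigma(t)$, whose entries are rational functions of $t$ of bounded degree. Call $\sigma$ *valid at* $t$ if its bases are non-singular and primal feasible at $t$.

For every $\mu\ge0$, some valid $\zeta^\sigma(t^*)$ maximizes the Lagrangian over $\prod_iZ_i(t^*)$. Replacing this product by the convex hull of the valid points thus leaves the dual function unchanged. By linear programming duality, the restricted program is feasible and has value $V$. As a program in the convex weights it has $k+r+1$ rows, so it has an optimum that uses at most $k+r+1$ points.

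Now try all tuples of $k+r+1$ listed sign vectors, allowing repetition. For each tuple, maximize $\sum_iv_i-R_f\cdot t$ over $t\ge0$ and the convex weights, subject to validity and the budgets. This problem has a fixed number of variables. After clearing denominators, its polynomials have degree $O(n)$ and polynomial bit size. So we can find a maximizer, whenever one exists, in polynomial time.

By Theorem 1, every solution gives a strategy whose worst case production is at least its objective value. Some tuple attains $V$. The best solution found is therefore optimal.

**Part 2.** Let
$$\Phi(\sigma)=\sigma(\sigma-1)(\sigma-2)(\sigma-3)(\sigma-4)-1,\qquad b=\big(0,\tfrac12,2,\tfrac52,4\big).$$
The signs of $\Phi(b_i)$ are $(-,+,-,+,-)$. Hence the rational numbers $a_i=-\Phi(b_i)/\prod_{j\ne i}(b_i-b_j)$ are positive. Partial fractions give
$$\frac{\Phi(\sigma)}{\prod_i(\sigma-b_i)}=1-\sum_i\frac{a_i}{\sigma-b_i}.\tag{7}$$

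Give facility $i$ one non-idle mode with $c_{i1}=p_{i1}=1$. Let its destruction quantity be $a_i$ when idle and $a_i+b_i$ in that mode. Take $R_l=1$ and $R_f=\frac12\min_ia_i$. The follower cannot fully destroy any facility, so
$$\mathscr P=\sum_iq_i-R_f\max_i\frac{q_i}{a_i+b_iq_i}.$$
The $i$th ratio has derivative in $(0,1/a_i]$. So $\mathscr P$ increases strictly in every $q_i$, and an optimum has $\sum_iq_i=1$.

Since $\Phi(4)<0$, there is a root $\sigma^*>4$. By (7), the numbers $q_i^*=a_i/(\sigma^*-b_i)$ sum to one. They make every ratio equal to $1/\sigma^*$. Any other $q$ with sum one exceeds $q^*$ in some coordinate, and so has a larger maximal ratio. Thus $q^*$ is the unique optimum, and $q_1^*=a_1/\sigma^*$.

Modulo $2$, $\Phi$ is the irreducible polynomial $\sigma^5+\sigma^3+1$. Modulo $11$, it equals
$$(\sigma+1)(\sigma+4)(\sigma^3+7\sigma^2+7\sigma+8),$$
and the cubic has no root. So $\Phi$ is irreducible over $\mathbb Q$, and by Dedekind's theorem its Galois group contains a $5$-cycle and a $3$-cycle. The group therefore contains the alternating group on five letters and is not solvable. Hence $\sigma^*$, and with it $q_1^*$, cannot be expressed by radicals.

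**Part 3.** Take an instance of Subset Sum with positive integers $h_1,\dots,h_n$ and a positive integer target $T$. Let $r=n$, $R_l=T$, $R_p=0$ and $R_{f,w}=1$ for all $w$. Facility $i$ has one non-idle mode, with $c_{i1}=h_i$ and $p_{i1}=2h_i$. Its destruction quantity for type $i$ is $1$ when idle and $2$ in that mode. All other destruction quantities equal $9n\max_jh_j$. Write $x_i=x_{i1}$.

Suppose some subset sums to $T$, and run exactly these facilities at full capacity. Total production is $2T$. Type $w$ destroys at most half of the production of facility $w$, and at most $2/(9n)$ elsewhere. Hence $V\ge T-\frac29$.

Suppose no subset sums to $T$. By sending type $i$ to facility $i$, the follower leaves
$$\sum_ih_i\frac{2x_i^2}{1+x_i}=\sum_ih_ix_i-\sum_ih_i\frac{x_i(1-x_i)}{1+x_i}.$$
This function is convex, so its maximum over $\{x\in[0,1]^n:\sum_ih_ix_i\le T\}$ is attained at a vertex. At an integral vertex, it is at most $T-1$. At any other vertex, $\sum_ih_ix_i=T$ and exactly one coordinate is fractional, say $x_i=\beta/h_i$ with an integer $0<\beta<h_i$. The subtracted term then equals
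$$\frac{\beta(h_i-\beta)}{h_i+\beta}\ge\frac{h_i-1}{2h_i}\ge\frac14.$$
So $V>T-\frac14$ exactly when some subset sums to $T$. ∎

### Proof of Theorem 4

Take an instance of Subset Sum with positive integers $h_1,\dots,h_n$ and an integer target $1\le T\le\sum_ih_i$. Give facility $i$ destruction quantity $h_i$, and let $R_l=T+\frac12$ and $R_f=T-\frac12$.

The leader can obtain positive production at exactly the facilities of a set $S$ if and only if $\sum_{i\in S}h_i<R_l$. Part of this production survives if and only if $\sum_{i\in S}h_i>R_f$. Hence $V>0$ exactly when some subset sums to $T$. Any strategy that secures a positive amount reveals such a subset, which gives the statement on approximation. ∎
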